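# A dimension-free inverse sumset theorem and adaptive series estimation in additive regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Series estimators escape the curse of dimensionality in additive regression, whatever the design, because linear spaces stay small when they are added. We prove a converse. Suppose that the covering number of the sum of two subsets of a Hilbert space, at radius $\varepsilon$, is at most $e^k$ times the packing number of either set at the same radius, where $k\ge1$. Then both sets lie within $54\varepsilon$ of at most $e^{83k}$ translates of one subspace of dimension at most $648k$. No convexity is assumed, and the ambient dimension plays no role. Letting $\varepsilon\to0$ recovers the weak polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao, by a different and short argument. The result follows from an information inequality for additive models with Gaussian errors and independent square integrable components. As an application we treat bounded quasi-convex component classes, under any fixed design and Gaussian errors with a known variance bound. We construct an adaptive estimator whose risk is bounded in terms of the univariate minimax risks, with a dependence on the number of components that is optimal in the worst case. The construction is not algorithmic.

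**Keywords:** ADDITIVE MODEL; SERIES ESTIMATOR; CONCURVITY; METRIC ENTROPY; FREIMAN–RUZSA THEOREM

## 1 Introduction

A regression function of many variables can be estimated accurately only if it has some structure, and additivity is the best understood structure of this kind. Stone (1985) showed that smooth additive functions can be estimated at the univariate rate. Amato and Antoniadis (2001, Theorem 1) gave the principle a simple form. They split the additive model into artificial univariate models, one for each component, and bounded the risk of the additive wavelet series estimator by a multiple of the sum of the univariate risks. Their argument uses nothing about the design. It rests on the fact that a sum of linear spaces of small dimension has small dimension.

Linearity also governs the confounding of components, known as concurvity. For symmetric linear smoothers with eigenvalues in $[0,1]$, Buja, Hastie and Tibshirani (1989) showed that exact concurvity can occur only among the linear spaces that the smoothers reproduce.

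The classes and priors that arise in adaptive estimation are far from linear, and often not even convex. Results for nonlinear estimators rely on particular approximating spaces, entropy bounds or design conditions; see Zhang and Wong (2003), Baraud and Birgé (2014) and Sadhanala and Tibshirani (2019). Mourtada (2023) proved that the minimax regret in Gaussian coding is subadditive over arbitrary sets. Regret, however, is a global quantity and is infinite even on a line, whereas estimation risk is governed by local entropy (see Yang and Barron, 1999, and Neykov, 2022). One is led to ask whether linear approximation is the only possible mechanism. If adding two classes hardly increases their complexity, must both be close to a common series model?

For finite sets and exact addition this is a known problem of additive combinatorics. Gowers, Green, Manners and Tao (2025) proved that a set $K\subset\mathbb Z^n$ with $|K+K|\le e^k|K|$ has a subset of relative size $e^{-O(k)}$ and dimension $O(k)$. This is the weak polynomial Freiman–Ruzsa theorem. Their proof combines the solution of Marton's conjecture with a reduction modulo 2 due to Green, Manners and Tao (2025).

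Statistics needs such a theorem at a positive resolution, with constants that do not depend on the dimension $n$, since $n$ is the sample size. Rounding to a lattice can cost a factor exponential in $n$. The metric entropy estimates of Tao (2008) also depend on the dimension. So does the inverse theorem of Hochman (2015), which addresses a different, multiscale regime.

Here we prove the theorem at every resolution, with absolute constants. To our knowledge no dimension-free result of this kind was available for arbitrary sets. The proof uses estimation in Gaussian noise and no finite fields. We then deduce a comparison between additive and univariate risks for all bounded quasi-convex classes, under any fixed design and with Gaussian errors.

Section 2 states the inverse theorems, first for random components and then for sets. Section 3 constructs the adaptive estimator and shows that its bound is sharp. Section 4 gives examples that delimit the results. Assumptions and proofs are collected in the Appendix.

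## 2 Inverse theorems for additive regression models

We observe
$$Y_t=\sum_{i=1}^p m^i(X_t^i)+U_t,\qquad t=1,\dots,n,$$
at an arbitrary deterministic design. Identifying functions with their vectors of values, we write
$$\mathbf Y=\mathbf m+\mathbf U,\qquad \mathbf m=\mathbf m^1+\dots+\mathbf m^p. \tag{1}$$
Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $Z$ is a standard Gaussian vector independent of the signals. Logarithms are natural, and $C$ denotes absolute constants.

### 2.1 Random components

Suppose that the components are drawn independently from prior distributions. Let $I(\cdot\,;\cdot)$ denote mutual information, and put
$$\mathcal I(\xi)=I(\xi;\xi+\sigma Z),\qquad k=\sum_{i=1}^p I(\mathbf m^i;\mathbf Y).$$
Thus $\mathcal I(\mathbf m)$ is what the data reveal about the regression function, and $k$ is what they reveal about the components taken one at a time.

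The difference $\mathcal I(\mathbf m)-k$ is the expected Kullback–Leibler divergence between the joint posterior of the components and the product of its marginals. It is therefore a measure of concurvity. It can be arbitrarily large compared with $k$ (Example 1). Our first result says that any such excess is removed by deleting $O(k)$ linear coordinates.

**Theorem 1**
*Under assumptions A.1 and A.2 of the Appendix (white Gaussian errors, independent square integrable components), there is a subspace $V\subset\mathbb R^n$ such that*
$$\dim V\le216\,k,\qquad \max_i\,\mathcal I(P\mathbf m^i)\le\mathcal I(P\mathbf m)\le27\,k,$$
*where $P$ is the orthogonal projection onto $V^\perp$.*

The constants do not depend on $n$, $p$, the design or the priors. The quantity $\mathcal I(P\mathbf m^i)$ is the information in the $i$th artificial univariate model once $V$ has been projected out.

### 2.2 Arbitrary classes

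Let $N(K,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $K$. Let $M(K,\varepsilon)$ be the largest size of a subset of $K$ whose mutual distances exceed $\varepsilon$. Then $M(K,2\varepsilon)$ is the largest number of disjoint closed balls of radius $\varepsilon$ centred in $K$.

**Theorem 2**
*Let $K_1,K_2$ be nonempty subsets of a real Hilbert space, and let $\varepsilon>0$ and $k\ge1$. Suppose that $N(K_1+K_2,\varepsilon)$ is finite and that*
$$N(K_1+K_2,\varepsilon)\le e^k\min_{i=1,2}M(K_i,2\varepsilon). \tag{2}$$
*Then there are a subspace $V$ and finite sets $T_i\subset K_i$ such that*
$$K_i\subset V+T_i+54\,\varepsilon\,\mathbb B,\qquad \dim V\le648\,k,\qquad \log|T_i|\le83\,k .$$

Only the ratio of the two counts in (2) matters. Each may be arbitrarily large.

**Remark 1**
Let $K\subset\mathbb R^n$ be finite with $|K+K|\le e^k|K|$, where $k\ge1$. Then (2) holds for $K_1=K_2=K$ and all small $\varepsilon$. Along a sequence $\varepsilon\to0$, the set $T_1$ is constant and the subspaces converge. Hence $K$ is covered by $e^{83k}$ translates of a subspace of dimension at most $648k$. Up to the constants, this is the theorem of Gowers et al. (2025) quoted above, and in this case only the proof is new. We make no claim about the stronger conjecture, which asks for a convex progression inside the subspace.

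**Remark 2**
Theorem 2 has a converse. Let $K\subset V+T+r\mathbb B$ be bounded, with $r>0$ and $\dim V=d$. For large $b\ge r$, the set $K'=T+(V\cap b\mathbb B)+r\mathbb B$ contains $K$. Comparison of volumes in $V$ gives
$$N(K'+K',4r)\le|T|^2(3b/r)^d,\qquad M(K',8r)\ge(b/8r)^d .$$
So $K'$ satisfies (2) with $\varepsilon=4r$ and ratio at most $|T|^224^d$. Up to constants, a bounded class is therefore close to a series model plus a finite list if and only if it can be enlarged to a class that grows little under addition.

## 3 Simultaneous series estimation

For $K\subset\mathbb R^n$ and $s>0$, define the minimax risk
$$R(K,s)=\inf_{\hat\theta}\,\sup_{\theta\in K}\,\mathbb E\|\hat\theta(\theta+sZ)-\theta\|^2 .$$
Division by $n$ gives the minimax mean average squared error (MASE). When $K$ is the class of one component, this is the risk in its artificial univariate model.

### 3.1 Quasi-convex classes

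**Definition 1**
*A nonempty set $K$ is star-shaped if $uK\subset K$ for $0\le u\le1$. It is $c$-quasi-convex, where $c\ge2$, if it is star-shaped and $K+K\subset cK$.*

Convex sets containing the origin are 2-quasi-convex. Every ball of a quasi-norm is quasi-convex. This includes Besov balls with integrability index below one, and the weak $\ell_\tau$ balls attached to wavelet thresholding.

More generally, let $\{0\}=\Sigma_0\subset\Sigma_1\subset\cdots$ be cones in a normed function space, with $\Sigma_N+\Sigma_N\subset\Sigma_{aN}$ for some integer $a\ge1$. For $\beta>0$, the approximation class
$$\{f:\ \operatorname{dist}(f,\Sigma_N)\le L(N+1)^{-\beta}\text{ for all }N\ge0\}$$
is $2a^\beta$-quasi-convex (see DeVore and Lorentz, 1993). Examples are given by free-knot splines, rational functions and $N$-term expansions in redundant dictionaries. Quasi-convexity is preserved by evaluation at any design.

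**Theorem 3**
*Let $K\subset\mathbb R^n$ be bounded and $c$-quasi-convex, and let $s>0$. There are a subspace $V$, a finite set $T$ and a number $r\ge0$ such that*
$$K\subset V+T+r\mathbb B,\qquad s^2(\dim V+\log|T|)+r^2\le Cc^2R(K,s).$$

Thus a good estimator of any form forces a series approximation, up to a finite list, of the same quality. After projection we may take $V$ and $T$ inside the span of $K$, so that they consist of functions of the same covariate.

### 3.2 The adaptive estimator

For each coordinate $i$ we are given a countable list of classes $K_{i,\nu}$, with weights $\Delta_{i,\nu}$ satisfying $\sum_\nu e^{-\Delta_{i,\nu}}\le1$. Put $J=\lfloor\log_2p\rfloor$, and let $w(D)=\mathbb E\sup_{x\in D}\langle Z,x\rangle$ denote Gaussian width. The procedure has four steps.

i) For each class $K_{i,\nu}$ and each $0\le j\le J$, take $(V_j,T_j,r_j)$ from Theorem 3 with $s=2^{-j}\sigma$.

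ii) For $1\le j\le J$ form the detail sets
$$D_j=(V_j+V_{j-1}+T_j-T_{j-1})\cap(r_j+r_{j-1})\mathbb B .$$

iii) Define a univariate sieve and its penalty by
$$S_{i,\nu}=V_0+T_0+D_1+\dots+D_J,$$
$$\operatorname{pen}_{i,\nu}=4\sigma^2(\dim V_0+\log|T_0|+2\Delta_{i,\nu})+2\sigma\sum_{j=1}^Jw(D_j).$$

iv) Minimize $\|\mathbf Y-\sum_ix_i\|^2+\sum_i\operatorname{pen}_{i,\nu_i}$ over all $\nu_i$ and $x_i\in S_{i,\nu_i}$, and set $\hat{\mathbf m}=\sum_i\hat x_i$.

The first three steps treat each coordinate separately.

**Theorem 4**
*Suppose that assumptions A.3 and A.4 of the Appendix hold (Gaussian errors with covariance at most $\sigma^2\mathrm{Id}$, bounded $c$-quasi-convex classes). Then, for every $\mathbf m\in\mathbb R^n$ and all $\nu_1,\dots,\nu_p$,*
$$\mathbb E\|\hat{\mathbf m}-\mathbf m\|^2\le4\operatorname{dist}^2\Big(\mathbf m,\sum_{i=1}^pK_{i,\nu_i}\Big)+Cc^2\sum_{i=1}^p\sum_{j=0}^J2^jR(K_{i,\nu_i},2^{-j}\sigma)+16\sigma^2\sum_{i=1}^p\Delta_{i,\nu_i}. \tag{3}$$

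With one class per coordinate we may take zero weights. Since $R(K,s)$ increases with $s$, the additive minimax risk is then at most $Cc^2p\sum_iR(K_i,\sigma)$. This is the comparison of Amato and Antoniadis, with the univariate series estimators replaced by the best univariate estimators of any kind.

The factor $p$ is often unnecessary. Suppose that each univariate minimax MASE is at most $L(s^2/n)^\alpha$ for $\sigma/p\le s\le\sigma$. Then, over the additive class and for every design, (3) gives
$$\mathrm{MASE}(\hat{\mathbf m},\mathbf m)\le C_\alpha c^2L\Big(\frac{\sigma^2}n\Big)^{\alpha}\times\begin{cases}p,&\alpha>1/2,\\ p\log(2p),&\alpha=1/2,\\ p^{2-2\alpha},&\alpha<1/2.\end{cases}$$

### 3.3 Dependence on the number of components

The dyadic sum in (3) is needed for every univariate risk curve, and not only for powers.

**Theorem 5**
*Let $K$ be a bounded star-shaped set, in any dimension, with $R(K,\sigma)\ge\sigma^2$. For every $p$ there are a sample size $n$ and symmetric convex sets $K_1,\dots,K_p\subset\mathbb R^n$ such that*
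$$R(K_i,2^{-j}\sigma)\le8R(K,2^{-j}\sigma)\qquad(1\le i\le p,\ 0\le j\le J)$$
*and*
$$R(K_1+\dots+K_p,\sigma)\ge\frac p{320}\sum_{j=0}^J2^jR(K,2^{-j}\sigma).$$

The $K_i$ are coordinate permutations of one box. They therefore arise from a single convex function class, with each covariate running through a permutation of a regular grid.

## 4 Examples

The first two examples show that the orders in Theorems 1 and 2 are optimal. The third shows that Theorem 4 needs an assumption on the classes.

**Example 1** Take $p=2$ and $\sigma=1$. Let both components be centred Gaussian vectors with variance $v$ in every direction of a common $d$-dimensional space $F$. Then $k\le d\log2$, while $\mathcal I(\mathbf m)=\frac d2\log(1+2v)$. If $\dim V<d$, then $F\cap V^\perp\ne\{0\}$, and so $\mathcal I(P\mathbf m)\ge\frac12\log(1+2v)$. For large $v$, the subspace in Theorem 1 must have dimension at least $d\ge k$.

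**Example 2** Let $K$ consist of $L\ge3$ linearly independent vectors. Remark 1 applies with $k=\log L$. If $K\subset V+T$, then $\dim V+|T|\ge L$. A subspace of dimension $O(k)$ therefore needs a list of size exponential in $k$.

**Example 3** Number the points $v$ of $\{0,\sigma\}^{n-1}$ by $\iota(v)=1,\dots,2^{n-1}$. Let $K_1=\{(b\,\iota(v),v)\}$ and $K_2=[-2^nb,0]\times\{0\}$. For each $s$, $R(K_1,s)\to0$ as $b\to\infty$, and $R(K_2,s)\le s^2$. Yet $K_1+K_2$ contains $\{0\}\times\{0,\sigma\}^{n-1}$. By the bound (12) below, applied to each coordinate, its risk at noise level $\sigma$ is at least $(n-1)\sigma^2/16$.

## Appendix

The following assumptions are used. None of them concerns the design.

**Assumption A.1** $\mathbf U$ has distribution $N(0,\sigma^2\mathrm{Id})$, with $\sigma>0$.

**Assumption A.2** The vectors $\mathbf m^1,\dots,\mathbf m^p,\mathbf U$ are independent, and $\mathbb E\|\mathbf m^i\|^2<\infty$ for each $i$.

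**Assumption A.3** $\mathbf U$ is centred Gaussian with covariance $\preceq\sigma^2\mathrm{Id}$, and $\sigma>0$ is known.

**Assumption A.4** Every $K_{i,\nu}\subset\mathbb R^n$ is bounded and $c$-quasi-convex, and $\sum_\nu e^{-\Delta_{i,\nu}}\le1$ for each $i$.

Assumption A.3 allows heteroscedastic and correlated errors.

### Proof of Theorem 1

By scaling, take $\sigma=1$. For a square integrable vector $\xi$ with an independent copy $\xi'$, define
$$G(\xi)=\mathbb E\operatorname{Cov}(\xi\mid\xi+Z),\qquad \delta(\xi)=\mathcal I(\xi+\xi')-\mathcal I(\xi).$$
We have $\mathcal I(\xi)=h(\xi+Z)-h(Z)$, where $h$ is differential entropy. Also $\mathcal I(\xi)\le\frac12\mathbb E\|\xi\|^2$ and $\operatorname{tr}G(\xi)\le\mathbb E\|\xi\|^2$. We use four standard facts.

(a) For independent $\xi$ and $\zeta$,
$$\mathcal I(\xi+\zeta)-\mathcal I(\xi)=I(\zeta;\zeta+\xi+Z)\ge0 .$$
By data processing, this increment does not increase when an independent vector is added to $\xi$. Hence, for independent copies $\xi_l$ of $\xi$,
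$$\mathcal I(\xi_1+\dots+\xi_{10})\le\mathcal I(\xi)+9\,\delta(\xi). \tag{4}$$
This is the inequality of Kaimanovich and Vershik (1983); see Kontoyiannis and Madiman (2014) for differential entropy.

(b) Let $A$ be a matrix of operator norm at most one. The observation $A\xi+Z$ can be simulated from $\xi+Z$ by applying $A$ and adding independent $N(0,\mathrm{Id}-AA^\top)$ noise. Consequently
$$\mathcal I(A\xi)\le\mathcal I(\xi),\qquad \delta(A\xi)\le\delta(\xi),\qquad G(u\xi)\succeq(u/s)^2G(s\xi)\quad(0<u\le s).$$

(c) $\mathcal I$ is continuous under convergence in mean square. Indeed, $\mathcal I(\xi)$ and the divergence of $\xi+Z$ from $Z$ are both lower semicontinuous, and their sum is $\frac12\mathbb E\|\xi\|^2$.

(d) For bounded $\xi$ and a symmetric matrix $H$,
$$\frac{d}{du}\,\mathcal I\big((\mathrm{Id}+uH)\xi\big)\Big|_{u=0}=\operatorname{tr}\big(HG(\xi)\big) \tag{5}$$
(Guo, Shamai and Verdú, 2005; Palomar and Verdú, 2006). To check this, let $q$ be the density of $\xi+Z$ and put $\psi=\xi-\mathbb E(\xi\mid\xi+Z)$. The derivative of the entropy is $-\mathbb E\langle\nabla\log q(\xi+Z),H\xi\rangle$. Now use $-\nabla\log q(\xi+Z)=Z+\psi$ and $\mathbb E\,\psi\xi^\top=G(\xi)$. Taking $H=\mathrm{Id}$ in (5) and integrating gives
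$$\mathcal I(\xi)=\int_0^1\operatorname{tr}G(s\xi)\,\frac{ds}s. \tag{6}$$

The first lemma says that if no direction carries a large estimation error, then a rescaled sum of independent copies is harder to estimate than one copy. It plays the role of the entropy jump of Ball, Barthe and Naor (2003), but needs no spectral gap. Its last step is the covariance bound of Weinstein and Weiss (1988).

**Lemma 1**
*Let $\xi$ be bounded with $G(\xi)\preceq\frac14\mathrm{Id}$, and let $S=(\xi_1+\dots+\xi_{10})/\sqrt3$ for independent copies $\xi_l$. Then $\operatorname{tr}G(S)\ge\frac43\operatorname{tr}G(\xi)$.*

*Proof.* Write $G=G(\xi)$ and $g=\operatorname{tr}G$, and assume $g>0$. Put $\lambda=1/\sqrt3$ and $Y=S+Z$. With further independent standard Gaussian vectors $Z'_l$, define
$$Z_l=\lambda Z+\sqrt{1-\lambda^2}\,Z_l',\qquad \psi_l=\xi_l-\mathbb E(\xi_l\mid\xi_l+Z_l),\qquad \Psi=\sum_{l=1}^{10}\psi_l .$$
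Each $Z_l$ is standard Gaussian, so $\mathbb E\,\psi_l\psi_l^\top=\mathbb E\,\psi_l\xi_l^\top=G$.

For each $l$ we can write
$$Y=\lambda(\xi_l+Z_l)+\Big[\lambda\sum_{l'\ne l}\xi_{l'}+(Z-\lambda Z_l)\Big].$$
The bracket is independent of $(\xi_l,Z_l)$, because $Z-\lambda Z_l$ and $Z_l$ are jointly Gaussian and uncorrelated. Hence $\mathbb E(\psi_l\mid Y)=0$. Moreover, $\psi_l$ is centred and independent of $\xi_{l'}$ for $l'\ne l$. Therefore
$$\mathbb E\langle S-\mathbb E(S\mid Y),\Psi\rangle=\mathbb E\langle S,\Psi\rangle=10\lambda g. \tag{7}$$

Let $f(z)=\mathbb E(\psi_1\mid Z_1=z)$, and let $f=\sum_{r\ge0}f_r$ be its expansion by Hermite degree. Then $f_0=0$ and $\sum_r\mathbb E\|f_r(Z)\|^2\le g$. Since $\psi_1$ is orthogonal to $\xi_1+Z_1$, we have $\mathbb E\,\psi_1Z_1^\top=-G$. Thus $f_1(z)=-Gz$, and
$$a:=\mathbb E\|f_1(Z)\|^2=\operatorname{tr}G^2\le g/4 .$$

For $l\ne l'$, the vectors $Z_l$ and $Z_{l'}$ have cross-covariance $\frac13\mathrm{Id}$. Given these two vectors, $\psi_l$ and $\psi_{l'}$ are independent with means $f(Z_l)$ and $f(Z_{l'})$. Mehler's formula gives
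$$\mathbb E\langle\psi_l,\psi_{l'}\rangle=\sum_{r\ge1}3^{-r}\,\mathbb E\|f_r(Z)\|^2\le\frac a3+\frac{g-a}9\le\frac g6 .$$
It follows that $\mathbb E\|\Psi\|^2\le10g+90g/6=25g$. By (7) and the Cauchy–Schwarz inequality,
$$\operatorname{tr}G(S)\ge\frac{(10\lambda g)^2}{25g}=\frac43\,g. \qquad∎$$

The second lemma finds a linear contraction under which Lemma 1 applies at all noise levels at once. Choosing a position by an extremal problem is a classical device in convex geometry (Pisier, 1989). Regev and Stephens-Davidowitz (2024) use it for lattices.

**Lemma 2**
*For every square integrable vector $\xi$ in $\mathbb R^n$ there is a subspace $V$ with $\dim V\le216\,\delta(\xi)$ and $\mathcal I(P\xi)\le27\,\delta(\xi)$, where $P$ projects onto $V^\perp$.*

*Proof.* Suppose first that $\xi$ is bounded. On the invertible matrices of operator norm at most one, consider
$$\Phi(A)=\int_0^1\mathcal I(sA\xi)\,\frac{ds}s-\frac18\log|\det A| .$$
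By (c) and dominated convergence, $\Phi$ is continuous. It tends to infinity as $\det A\to0$, so it has a minimizer $A$. Multiplication on the left by an orthogonal matrix leaves $\Phi$ unchanged. By the polar decomposition, we may therefore take $A$ symmetric and positive definite.

Let $V$ be the span of the eigenvectors of $A$ with eigenvalue less than one. Put
$$W=A\xi,\qquad \Gamma=\int_0^1G(sW)\,\frac{ds}s .$$
By (6), $\operatorname{tr}\Gamma=\mathcal I(W)$. By (5), for symmetric $H$,
$$\frac d{du}\,\Phi\big((\mathrm{Id}+uH)A\big)\Big|_{u=0}=\operatorname{tr}(H\Gamma)-\frac18\operatorname{tr}H. \tag{8}$$
Differentiation under the integral is allowed because the $u$-derivative of $\mathcal I(s(\mathrm{Id}+uH)W)$ is $O(s^2)$, uniformly for small $u$.

The derivative (8) is nonnegative whenever $(\mathrm{Id}+uH)A$ has norm at most one for small $u>0$. This is so for $H=-vv^\top$, with any unit vector $v$. It is also so when $H$ is the projection onto $V$. These two choices give
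$$\Gamma\preceq\tfrac18\mathrm{Id},\qquad \dim V\le8\operatorname{tr}\Gamma=8\,\mathcal I(W). \tag{9}$$

For $0<s\le1$, fact (b) yields
$$\Gamma\succeq G(sW)\int_0^s(u/s)^2\,\frac{du}u=\tfrac12G(sW).$$
Hence $G(sW)\preceq\frac14\mathrm{Id}$, and Lemma 1 applies to $sW$ for every such $s$. Integrate its conclusion using (6), and then apply (b) and (4):
$$\frac43\,\mathcal I(W)\le\mathcal I\Big(\frac{W_1+\dots+W_{10}}{\sqrt3}\Big)\le\mathcal I(W_1+\dots+W_{10})\le\mathcal I(W)+9\,\delta(W).$$
Since $\delta(W)\le\delta(\xi)$, we obtain $\mathcal I(W)\le27\,\delta(\xi)$. The bound on $\dim V$ follows from (9). Finally $PA=P$, so $\mathcal I(P\xi)=\mathcal I(PW)\le\mathcal I(W)$.

For unbounded $\xi$, apply this to $\xi\,\mathbf 1\{\|\xi\|\le b\}$. Let $b\to\infty$ along a sequence on which the subspaces have constant dimension and converge. Both inequalities pass to the limit by (c). ∎

We now prove the theorem. Let $\tilde{\mathbf m}^i$ be independent copies of the components, and add them to $\mathbf m$ one at a time. By (a),
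$$\delta(\mathbf m)=\sum_{i=1}^pI\Big(\tilde{\mathbf m}^i;\ \mathbf m+\sum_{l\le i}\tilde{\mathbf m}^l+Z\Big)\le\sum_{i=1}^pI\Big(\tilde{\mathbf m}^i;\ \tilde{\mathbf m}^i+\sum_{l\ne i}\mathbf m^l+Z\Big)=k .$$
Apply Lemma 2 to $\mathbf m$. The inequality $\mathcal I(P\mathbf m^i)\le\mathcal I(P\mathbf m)$ also follows from (a). ∎

### Proof of Theorem 2

Put $N=N(K_1+K_2,\varepsilon)$. Choose a map $\pi$ on $K_1+K_2$ that takes at most $N$ values and satisfies $\|\pi(x)-x\|\le\varepsilon$. Choose $\Lambda_i\subset K_i$ of size $M(K_i,2\varepsilon)$, with mutual distances exceeding $2\varepsilon$. For every $x\in K_1$, the map $v\mapsto\pi(x+v)$ is injective on $\Lambda_2$. The same holds with the indices exchanged. In particular both $\Lambda_i$ are finite.

*Step 1: from counting to information.* Let $\xi_1,\xi_2$ be independent and uniform on $\Lambda_1,\Lambda_2$. In the finite-dimensional span of these sets, let
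$$Y=\xi_1+\xi_2+\sigma Z,\qquad \sigma^2=\varepsilon^2/k,$$
and put $Q=\pi(\xi_1+\xi_2)$.

Given $\xi_1$, the variable $Q$ is uniform on $|\Lambda_2|$ values. Hence $I(\xi_1;Q)\le\log N-\log|\Lambda_2|\le k$. Given $Q$, the signal $\xi_1+\xi_2$ lies in a ball of radius $\varepsilon$. Hence $I(\xi_1;Y\mid Q)\le\varepsilon^2/(2\sigma^2)=k/2$. It follows that $I(\xi_1;Y)\le3k/2$, and likewise for $\xi_2$. Theorem 1 now gives a subspace $V$ with
$$\dim V\le648k,\qquad \mathcal I(P\xi_i)\le81k\quad(i=1,2). \tag{10}$$

*Step 2: a large subset near one translate.* For a finitely supported $\zeta$ with an independent copy $\zeta'$,
$$e^{-\mathcal I(\zeta)}\le\mathbb E\exp\big(-\|\zeta-\zeta'\|^2/8\sigma^2\big) \tag{11}$$
(compare Haussler and Opper, 1997). Indeed, let $\varphi$ and $q$ be the densities of $\sigma Z$ and $\zeta+\sigma Z$. The Jensen and Cauchy–Schwarz inequalities give
$$e^{-\mathcal I(\zeta)/2}\le\int\sqrt{q(y)}\;\mathbb E\sqrt{\varphi(y-\zeta)}\,dy\le\Big(\mathbb E\int\sqrt{\varphi(y-\zeta)\varphi(y-\zeta')}\,dy\Big)^{1/2},$$
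and the last integral is the exponential in (11).

By (10) and (11), there is $x_0\in\Lambda_2$ such that
$$\mathbb E\exp\big(-\|P(\xi_2-x_0)\|^2/8\sigma^2\big)\ge e^{-81k}.$$
Let $\Lambda'=\{v\in\Lambda_2:\|P(v-x_0)\|\le26\varepsilon\}$. Outside $\Lambda'$ the exponential is at most $e^{-82k}$. Since $k\ge1$,
$$|\Lambda'|/|\Lambda_2|\ge e^{-81k}-e^{-82k}\ge e^{-82k}.$$

*Step 3: covering.* We adapt the covering argument of Ruzsa (1999). Choose a maximal $T_1\subset K_1$ such that the sets $\pi(\tau+\Lambda')$, $\tau\in T_1$, are disjoint. Each has $|\Lambda'|$ elements, so $|T_1|\le N/|\Lambda'|\le e^{83k}$.

Let $x\in K_1$. By maximality, $\pi(x+v)=\pi(\tau+v')$ for some $\tau\in T_1$ and $v,v'\in\Lambda'$. Thus $x$ is within $2\varepsilon$ of $\tau+v'-v$, and $v'-v$ is within $52\varepsilon$ of $V$. This proves the claim for $K_1$. Exchanging the indices in Steps 2 and 3 proves it for $K_2$, with the same $V$. ∎

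### Proof of Theorem 3

We first record the two-point bound. Suppose that $\theta$ is uniform on two points at distance $\ell\le s$. By Pinsker's inequality, any test based on $\theta+sZ$ errs with probability at least $1/4$. Every estimator therefore satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge\ell^2/16. \tag{12}$$

Write $R=R(K,s)$. Since $K$ is star-shaped, (12) gives $\min(\|x\|,s)^2\le16R$ for all $x\in K$. If $R<s^2/16$, we may therefore take $V=T=\{0\}$ and $r=4\sqrt R$.

Suppose now that $R\ge s^2/16$. Put
$$\eta=4\sqrt R,\qquad \varepsilon=c\eta,\qquad k=48c^2R/s^2\ge1 .$$
Consider $L$ points of $K$ that lie in a ball of radius $2\varepsilon$ and have mutual distances exceeding $\eta$. Round a nearly minimax estimator to the closest of these points. By Markov's inequality, the best test among them errs with probability at most $R/(\eta/2)^2=1/4$. Fano's inequality gives
$$\tfrac34\log L\le2\varepsilon^2/s^2+\log2\le36c^2R/s^2,$$
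so $L\le e^k$.

The set $K$ is covered by $M(K,2\varepsilon)$ balls of radius $2\varepsilon$. Hence
$$N(K+K,\varepsilon)\le N(cK,\varepsilon)=N(K,\eta)\le M(K,\eta)\le e^kM(K,2\varepsilon).$$
Theorem 2 gives the result, with $r=54\varepsilon$. ∎

### Proof of Theorem 4

The argument is penalized model selection in the manner of Birgé and Massart (2001). We use the inequality of Vitale (1996): for every nonempty bounded $D\subset\mathbb R^n$,
$$\mathbb E\exp\sup_{y\in D}\big(\langle Z,y\rangle-\tfrac12\|y\|^2\big)\le e^{w(D)}. \tag{13}$$

*Step 1: an oracle inequality.* For $\mu=(\mu_1,\dots,\mu_p)$, let $S_\mu$, $\operatorname{pen}_\mu$ and $\Delta_\mu$ be the sums over $i$ of the corresponding sieves, penalties and weights. We can write $S_\mu=V+T+D$, where $V$ is a subspace, $T$ is finite and $D$ is compact. Gaussian width is additive over sums of sets, so
$$\operatorname{pen}_\mu\ge4\sigma^2(\dim V+\log|T|+2\Delta_\mu)+2\sigma w(D). \tag{14}$$
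Each $S_\mu$ is closed, and only finitely many penalties lie below any given level. The estimator therefore exists, and we take a measurable version.

Compare the criterion at its minimum with its value at a fixed $x\in S_\nu$. Taking expectations gives
$$\tfrac12\mathbb E\|\hat{\mathbf m}-\mathbf m\|^2\le\|x-\mathbf m\|^2+\operatorname{pen}_\nu+\mathbb E\sup_\mu\Big\{\sup_{y\in S_\mu-\mathbf m}\big(2\langle\mathbf U,y\rangle-\tfrac12\|y\|^2\big)-\operatorname{pen}_\mu\Big\}. \tag{15}$$
The supremum is convex in $\mathbf U$. By A.3 and Jensen's inequality, replacing $\mathbf U$ by $\sigma Z$ can only increase its expectation.

After this replacement the inner supremum equals $4\sigma^2F_\mu$, where
$$F_\mu=\tfrac12\|Z-PZ\|^2+\max_{\tau\in T}\ \sup_{y\in P(\tau+D-\mathbf m)/2\sigma}\big(\langle Z,y\rangle-\tfrac12\|y\|^2\big)$$
and $P$ projects onto $V^\perp$. The two terms are independent. Gaussian width is unchanged by translation and does not increase under projection. Thus (13) and Jensen's inequality give
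$$\mathbb E\,e^{F_\mu/2}\le2^{\dim V/2}\big(|T|\,e^{w(D)/2\sigma}\big)^{1/2}.$$
Together with (14), this yields
$$\mathbb E\exp\frac{4\sigma^2F_\mu-\operatorname{pen}_\mu}{8\sigma^2}\le e^{-\Delta_\mu}.$$
The right sides sum to at most one. By Jensen's inequality, the last term of (15) is nonpositive. Hence
$$\mathbb E\|\hat{\mathbf m}-\mathbf m\|^2\le2\operatorname{dist}^2(\mathbf m,S_\nu)+2\operatorname{pen}_\nu. \tag{16}$$

*Step 2: the penalty.* Fix one class $K=K_{i,\nu_i}$ and write $R_j=R(K,2^{-j}\sigma)$. The risk $R(K,s)$ is nondecreasing in $s$. Since $K$ is star-shaped, $R(K,s)/s^2=R(K/s,1)$ is nonincreasing. Therefore
$$R_j\le R_{j-1}\le4R_j. \tag{17}$$

Put $d_j=\dim V_j+\log|T_j|$ and $\rho_j=r_j+r_{j-1}$. The set $D_j$ is covered by at most $|T_j||T_{j-1}|$ translates of $(V_j+V_{j-1})\cap\rho_j\mathbb B$, and the translation vectors can be taken of norm at most $\rho_j$. The usual bound for a Gaussian maximum gives
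$$w(D_j)\le\rho_j\Big(\sqrt{\dim(V_j+V_{j-1})}+\sqrt{2\log(|T_j||T_{j-1}|)}\Big)\le2\rho_j\sqrt{d_j+d_{j-1}} .$$
By Theorem 3 and (17), $\sigma w(D_j)\le Cc^22^jR_j$. Also $\sigma^2d_0\le Cc^2R_0$. Thus
$$\operatorname{pen}_{i,\nu_i}\le Cc^2\sum_{j=0}^J2^jR_j+8\sigma^2\Delta_{i,\nu_i}.$$

*Step 3: the approximation error.* For $x\in K$, choose $x_j\in V_j+T_j$ with $\|x-x_j\|\le r_j$. Then $x_j-x_{j-1}\in D_j$, so $x_J\in S_{i,\nu_i}$.

Write $r_{i,J}$ for the last radius in coordinate $i$. Every point of $\sum_iK_{i,\nu_i}$ is within $\sum_ir_{i,J}$ of $S_\nu$. Since $p<2^{J+1}$,
$$\Big(\sum_ir_{i,J}\Big)^2\le p\sum_ir_{i,J}^2\le Cc^2\sum_i2^JR(K_{i,\nu_i},2^{-J}\sigma).$$
Substituting these bounds into (16) proves (3). ∎

### Proof of Theorem 5

Take $\sigma=1$. For $0\le j\le J$ put $R_j=R(K,2^{-j})$ and $a_j=2^jR_j$. By (17), $R_j$ is nonincreasing, while $4^jR_j$ is nondecreasing and at least one.

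Call $j$ a *peak* if $a_l\le(3/2)^{|l-j|}a_j$ for all $l$. Given $l$, let $j$ maximize $(2/3)^{|l-j|}a_j$. By the triangle inequality $j$ is a peak, and $a_l\le(2/3)^{|l-j|}a_j$. Summing over $l$ gives
$$\sum_{l=0}^Ja_l\le5\sum_{j\text{ peak}}a_j. \tag{18}$$
If $j<j'$ are both peaks, the definition gives
$$4^jR_j\le(3/4)^{j'-j}4^{j'}R_{j'},\qquad R_{j'}\le(3/4)^{j'-j}R_j. \tag{19}$$

For each peak $j$, put $n_j=\lfloor4^jR_j\rfloor\ge4^jR_j/2$. Split $\{1,\dots,p\}$ into $\lfloor p2^{-j}\rfloor$ groups, each of size at least $2^j$. Give every group its own block of $n_j$ coordinates, all blocks being disjoint. Let $K_i$ be the centred box with half-width $2^{-j}$ on the block of its group at each peak $j$, and half-width zero elsewhere.

Estimate each coordinate either by its observation or by zero. By (19) and the monotonicity noted above,
$$R(K_i,2^{-l})\le4^{-l}\sum_{j\le l,\ j\text{ peak}}4^jR_j+\sum_{j>l,\ j\text{ peak}}R_j\le8R_l .$$

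The sum of the $K_i$ contains the cube $[-1,1]^n$. By (18), its dimension satisfies
$$n=\sum_{j\text{ peak}}\lfloor p2^{-j}\rfloor\,n_j\ge\frac p4\sum_{j\text{ peak}}a_j\ge\frac p{20}\sum_{l=0}^Ja_l .$$
Put the uniform prior on $\{0,1\}^n$ and apply (12) to each coordinate. The risk of the sum is at least $n/16$, which proves the theorem. ∎
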